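# LE CAM COMPARISON OF HIGH-DIMENSIONAL LOG-LINEAR MODELS BY THEIR FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

> Consider a log-linear model of dimension $p\to\infty$, decomposable or not, under Poisson or product multinomial sampling. Let $\kappa$ bound the asymptotic variances of the estimated log cell means, and fix $\varepsilon>0$. If $\kappa(\log p)^6\to0$, the table can be converted into a normal vector that is centered at the parameter and has covariance at most $1+\varepsilon$ times the inverse Fisher information. If $\kappa(\log p)^2\to0$, the whole table can be simulated from a normal vector that is centered at the parameter and has precision at least $1+\varepsilon$ times the information. Both conversions are randomized, and their errors tend to zero in total variation. Under the first condition, log-linear and normal models are therefore ordered in Le Cam's sense by their information matrices, up to the factor $1+\varepsilon$. The first conversion can be impossible if $\kappa\log p\to\infty$.

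*AMS subject classifications.* Primary 62B15; secondary 62H17, 62F40.

*Key words and phrases.* Deficiency, iterated bootstrap, log-linear models, model asymptotics, relative entropy, sparse contingency tables.

**1. Introduction.** Most inference in log-linear models treats the estimated parameter as a normal vector whose covariance is the inverse Fisher information. In a large sparse table the dimension $p$ of the model is not small, and it is unclear whether the problem still resembles a normal linear model.

Following Haberman (1977), Sauermann (1989) measured sparseness by $\kappa$, the largest asymptotic variance of an estimated log cell mean. In a balanced table with $N$ observations, $\kappa$ is of order $p/N$. For decomposable models with boundedly many generators, he showed that the bootstrap estimates the law of a contrast of the maximum likelihood estimator (mle) if $\kappa p^{2/3}(\log p)^{1/3}\to0$. For the law of the whole vector he required $|I|^2\kappa p^2\log p\to0$, where $|I|$ is the number of cells. He left open how far the first condition can be relaxed and what happens without decomposability.

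We ask when the table as a whole can be exchanged for a normal observation. It turns out that $\kappa(\log p)^6\to0$ suffices in every log-linear model, if an arbitrarily small fixed fraction of the information is given up. Under this condition:

1. There is a nearly efficient randomized estimator whose joint law is normal in total variation.
2. From a slightly more informative normal vector one can simulate the entire table, with its true unknown law.
3. One log-linear model can be simulated from another with the same parameter and a slightly larger information matrix, however different the two designs are.

Thus procedures and lower bounds for the normal model both carry over, for all decision problems with bounded loss.

Earlier comparisons of these experiments allow no loss of information, and they stop at $p^2\approx N$. Carter (2002) bounded the distance between a balanced multinomial experiment with $p$ cells and a normal experiment by a multiple of $p\log p/\sqrt N$. The equivalence theorems of Nussbaum (1996), Grama and Nussbaum (1998) and Brown, Carter, Low and Zhang (2004) need smoothness above $1/2$, which means an effective dimension $o(\sqrt N)$. This restriction is real [Brown and Zhang (1998)]. For densities bounded away from zero, the sharp rate of Ray and Schmidt-Hieber (2018) for the squared deficiency is $p^2/N$ in terms of the effective dimension. The same ratio governs the normal approximation of the mle [Portnoy (1988)].

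Bias reduction reaches larger dimensions for one functional at a time; see Koltchinskii and Zhilova (2021), Lin, Su, Mou, Ding and Wainwright (2024) and Chang and Kuchibhotla (2026). Closest in spirit to the present work are Lou, Bresler and Pananjady (2024). They show for certain location families that inflating the variance of a normal target makes the deficiency exponentially small, and they apply this entry by entry. A general log-linear model does not split into independent coordinates, and we need both directions with an inflation factor close to one.

Both conversions use an iterated bootstrap in continuous time. Moving an estimate towards real data and away from simulated data is familiar from stochastic approximation [Younes (1988)]. Bolsinova et al. (2022) designed a rating scheme of this kind with a known invariant law. Our version leaves a normal law exactly invariant, for the same reason that queues in series have a product law [Burke (1956), Kelly (1979)].

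Section 2 defines the models and the resampling scheme. Section 3 states the results. The conversion into a table is proved in Section 4 and the conversion into a normal vector in Section 5. Section 6 gives an example and discusses the limits of the results.

**2. Preliminaries.** Let $I$ be a finite set of cells, with known vectors $x_i\in\mathbf R^d$ and known offsets $o_i$. The parameter is $\theta\in\mathbf R^d$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, put $\|c\|_J^2=(c,Jc)$, and use $\preceq$ for the order of symmetric matrices.

Under Poisson sampling the counts are independent with means $m_i(\theta)=\exp\{o_i+(x_i,\theta)\}$. In this case put $z_i=x_i$ and $p=d$.

Under product multinomial sampling, $I$ is partitioned into strata $I_1,\dots,I_K$ with fixed totals $N_k$. Within each stratum, $m_i(\theta)$ is proportional to $\exp\{o_i+(x_i,\theta)\}$. In this case put $p=d+K$ and $z_i=x_i-\bar x_k(\theta)$ for $i\in I_k$, where $\bar x_k(\theta)=N_k^{-1}\sum_{i\in I_k}m_i(\theta)x_i$.

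The law of the table is $P_\theta$, and $m_i$ stands for $m_i(\theta)$. The information matrix $J_\theta=\sum m_iz_iz_i^T$ is assumed nonsingular. For the two sampling models, Sauermann's measure of sparseness is, respectively,
$$\kappa(\theta)=\max_i\|z_i\|^2_{J_\theta^{-1}},\qquad \kappa(\theta)=\max_k\max_{i\in I_k}\Big(N_k^{-1}+\|z_i\|^2_{J_\theta^{-1}}\Big).$$

The total variation distance is denoted by $\|\cdot\|_{TV}$. The deficiency of an experiment $(P_\theta)$ with respect to $(P'_\theta)$ on a set of parameters is $\inf_\Lambda\sup_\theta\|\Lambda P_\theta-P'_\theta\|_{TV}$, where $\Lambda$ runs over Markov kernels.

*The resampling scheme.* Assume Poisson sampling. A *stream* is a point process on $I\times[0,\infty)$. If each observation receives an independent uniform time, the table becomes a Poisson stream with rates $m_i$, observed on $[0,1]$.

Fix a positive definite matrix $J$ and a *level* $v>0$. At level $v$ we stretch time by the factor $v$, so that the data arrive at rates $\mu_i=m_i/v$. A run of length $t$ then uses the fraction $t/v$ of the table.

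A *unit* has a state $Y\in\mathbf R^d$ and is fed by a stream. An arrival in cell $i$ moves $Y$ to $Y+vJ^{-1}x_i$. The unit also generates bootstrap observations, in cell $i$ at rate
$$v^{-1}m_i(Y)\exp\{-\tfrac v2\|x_i\|^2_{J^{-1}}\}.\tag{2.1}$$
Each of these moves $Y$ to $Y-vJ^{-1}x_i$. In a *chain*, the points generated by one unit feed the next.

*Smoothing* with parameter $\sigma^2=1-\rho^2\le\frac12$ adds an independent $N(0,\sigma^2\rho^{-2}vJ^{-1})$ vector to each state and raises the level to $v/\rho^2$. None of these operations uses $\theta$.

For the analysis we standardize:
$$y=v^{-1/2}J^{1/2}(Y-\theta),\qquad \xi_i=v^{1/2}J^{-1/2}x_i,\qquad r_i(y)=e^{(\xi_i,y)-|\xi_i|^2/2}.$$
The jumps are now $\pm\xi_i$, the rate (2.1) is $\mu_ir_i(y)$, and $\sum\mu_i\xi_i\xi_i^T=J^{-1/2}J_\theta J^{-1/2}$. Smoothing replaces $y$ by $\rho y+\sigma g$ with $g$ standard normal, $\xi_i$ by $\xi_i/\rho$, and $\mu_i$ by $\rho^2\mu_i$. Let $\gamma$ denote the standard normal law, or its density, in any dimension. The basic identity is
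$$\gamma(y+\xi_i)\,r_i(y+\xi_i)=\gamma(y).\tag{2.2}$$

A generated point changes $|y|^2$ by $-2\log r_i(y)$, and $-r\log r$ is bounded above. Between arrivals the drift of $|y|^2$ is therefore bounded above. Hence a unit with locally finite input does not explode.

*Entropy.* If $y$ has density $f$ with respect to $\gamma$, put $D(y)=D(f)=\int f\log f\,d\gamma$. We use Pinsker's inequality, the chain rule and the data processing inequality, together with the following two results.

- The transportation inequality [Talagrand (1996)]: $y$ can be coupled with $y^\circ\sim\gamma$ so that $E|y-y^\circ|^2\le2D(y)$.
- The logarithmic Sobolev inequality [Gross (1975)]: $D(f)\le\frac12E|\nabla\log f(y)|^2$ for smooth positive $f$.

We also write $\Phi(s,t)=s\log(s/t)-s+t$. This function is nonnegative and jointly convex.

**3. Comparison of the experiments.** We consider sequences of models with $p\to\infty$ and suppress the index. For a sequence of numbers $\kappa$ let
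$$\Theta=\{\theta:\kappa(\theta)\le\kappa\}.$$
Nothing else is assumed about the design, the number of cells or the size of the cell means.

THEOREM. *Fix $0<\varepsilon<1$, and assume Poisson or product multinomial sampling.*

(a) *If*
$$\kappa(\log p)^6\to0,\tag{A}$$
*there is a randomized statistic $(\hat\theta,\hat\Sigma)$ such that, uniformly in $\theta\in\Theta$,*
$$P_\theta\big(J_\theta^{-1}\preceq\hat\Sigma\preceq(1+\varepsilon)J_\theta^{-1}\big)\to1,\qquad E_\theta\big\|\mathscr L(\hat\theta\mid\hat\Sigma)-N(\theta,\hat\Sigma)\big\|_{TV}\to0.$$

(b) *If*
$$\kappa(\log p)^2\to0,\tag{B}$$
*there are Markov kernels $\Lambda_J$ from $\mathbf R^d$ to tables, measurable in $J$, such that*
$$\big\|\Lambda_JN(\theta,J^{-1})-P_\theta\big\|_{TV}\to0$$
*uniformly in $\theta\in\Theta$ and $J\succeq(1+\varepsilon)J_\theta$.*

COROLLARY. *Consider two experiments with the same parameter $\theta\in\mathbf R^d$, $d\to\infty$, and with information matrices $J_\theta$ and $J'_\theta$. Let each be either a normal shift with known covariance, or a log-linear model restricted to a set $\Theta$ satisfying* (A). *For fixed $\varepsilon>0$, the deficiency of the first with respect to the second tends to zero on the set of common parameters with*
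$$J_\theta\succeq(1+\varepsilon)J'_\theta.$$

In particular, assume (A) and consider the part of $\Theta$ where $(1+\varepsilon)^{-1}J\preceq J_\theta\preceq(1+\varepsilon)J$. There the table lies asymptotically between the normal shifts with precisions $(1+\varepsilon)^{-2}J$ and $(1+\varepsilon)^2J$. For every subset of these parameters and every loss with values in $[0,1]$, its minimax risk lies between the two normal minimax risks, up to $o(1)$.

The following heuristic explains why so little information is lost. If $J=J_\theta$, the mean error $h_j$ of the $j$th unit roughly obeys $h_j'=h_{j-1}-h_j$, so the influence of the input moves along the chain at speed one. A table lasts for time $v$, and $v$ independent $N(\theta,vJ^{-1})$ states carry information $J$. A true table can therefore correct slightly fewer than $v$ wrongly started units. Conversely, slightly more than $v$ correctly started units can correct a wrong input for the duration of one table.

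From now on $\ell=\log p$, and $b>0$ is a fixed, sufficiently small number. Constants $C$ are absolute, while $o(\cdot)$ and $O(\cdot)$ may depend on $b$ and $\varepsilon$. A sequence is *negligible* if it is $O(p^{-A})$ for every $A$. The letter $\nu$ denotes such sequences; they never depend on the law of the current states. The procedures do not involve $\theta$, so uniformity follows by treating arbitrary sequences of parameters and matrices.

For $\vartheta\in\mathbf R^d$ put $u_i=(x_i,\vartheta-\theta)$. Call cell $i$ *bad* if $|u_i|>b$, and *good* otherwise. Call $\vartheta$ *accurate* if
$$\|\vartheta-\theta\|_J\le p,\qquad\sum_{i\text{ bad}}m_ie^{2|u_i|}\le\nu_0,$$
where $\nu_0$ is the negligible sequence supplied by Lemma 1 below.

The theorem rests on three propositions. They concern Poisson sampling and use only $d\le p$. The first gives the conversion into a table.

PROPOSITION 1. *Under* (B) *there are kernels $\Lambda_J$, measurable in $J$, such that $\|\Lambda_JN(\theta,J^{-1})-P_\theta\|_{TV}\to0$ whenever $(1+\varepsilon)J_\theta\preceq J$ and $\max_i\|x_i\|^2_{J^{-1}}\le\kappa$.*

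The other direction needs a starting value. For decomposable models Sauermann bounded the largest error of the mle through its closed form. The next proposition takes the place of that argument.

PROPOSITION 2. *Assume* (A) *and $\theta\in\Theta$. From the data stream on $[0,2b]$ one can construct $J$ and $\theta_0$ such that, with probability tending to one,*
$$(1-b)J\preceq J_\theta\preceq(1+b)J\quad\text{and}\quad\theta_0\text{ is accurate}.\tag{3.1}$$

PROPOSITION 3. *Assume $\kappa\ell^4\to0$ and $\theta\in\Theta$. Let nonrandom $J$ and $\theta_0$ satisfying* (3.1) *be given. From the data stream on $(2b,1]$ one can construct $\hat\theta$ with*
$$\|\mathscr L(\hat\theta)-N(\theta,\alpha J^{-1})\|_{TV}\to0,$$
*where $\alpha$ depends only on $b$ and $p$, and $1+3b\le\alpha\le1+Cb$.*

The last proposition shows that (A) is optimal up to the power of the logarithm.

PROPOSITION 4. *Consider the saturated Poisson model with $p$ cells and $m\le m_i\le2m$, where $1\le m=o(\log p)$. Here $\kappa(\theta)\le1/m$, but no randomized statistic has the properties in part* (a) *of the theorem uniformly on this set.*

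**4. Proofs: from the normal vector to the table.** In every application in Sections 4 and 5,
$$\sum\mu_i\xi_i\xi_i^T\preceq2\,\mathrm{Id},\qquad \eta:=\max_i|\xi_i|^2=o(1/\ell).$$
We assume this in the lemmas.

LEMMA 1. (i) *Suppose that $P(|X_i|>x)\le4e^{-x^2/(2s_i^2)}$ for all $x>0$. Let $0<\tau\le1$ and $\omega_i\ge0$ satisfy $\ell\max s_i^2=o(\tau^2)$ and $\tau^{-2}\sum\omega_is_i^2\le p^{O(1)}$. Then $\sum\omega_iE\,e^{2|X_i|}1(|X_i|>\tau)$ is negligible.*

(ii) *Suppose that $J_\theta\preceq2J$, $\max\|x_i\|^2_{J^{-1}}\le2\kappa$, $\bar V=O(\ell^2)$ and $\kappa\bar V\ell\to0$. Then $\nu_0$ can be chosen so that an $N(\theta,VJ^{-1})$ vector is accurate outside an event of negligible probability, uniformly in $V\le\bar V$.*

(iii) *For every random vector $y$,*
$$\sum\mu_iP(|(\xi_i,y)|>b/2)\le Cb^{-2}D(y)+\nu.$$

PROOF. By the Schwarz inequality and $e^{-x}\le1/x$, the $i$th expectation in (i) is at most
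$$Ce^{-\tau^2/(4s_i^2)}\le Cs_i^2\tau^{-2}\exp\{-\tau^2/(8\max_k s_k^2)\}.$$
This proves (i). For (ii), apply (i) with $X_i=u_i$ and $\omega_i=m_i$, and then use Markov's inequality and the tail bound for $\chi^2_d$. For (iii), take the coupling of the transportation inequality. The $i$th probability is at most
$$16b^{-2}E(\xi_i,y-y^\circ)^2+P(|(\xi_i,y^\circ)|>b/4),$$
and (i) applies to the second term. □

The next lemma is an entropy version of Burke's theorem. The *entropy of a stream* on $[0,t]$ means its relative entropy with respect to the Poisson stream with rates $\mu_i$.

LEMMA 2. *Let a unit start from $y_0\sim\gamma$, independently of its input. Suppose that a point generated in cell $i$, which leaves the unit in state $y$, is passed to the output with probability $q_i(y)>0$ and is discarded otherwise. The state moves in either case. Let $H_{\rm in}(t)<\infty$ and $H_{\rm out}(t)$ be the entropies of the input and the output on $[0,t]$. Let $U(t)$ be the expected value of $D$ for the conditional law of $y_t$ given that output. Then*
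$$H_{\rm out}(t)+U(t)\le H_{\rm in}(t)+\int_0^t\sum_i\mu_iE\,k_i(y_s)\,ds,$$
*where*
$$k_i(y)=r_i(y)q_i(y-\xi_i)\log q_i(y-\xi_i)+1-q_i(y).$$

PROOF. A path consists of $y_0$ and the times, cells and types of all events in $[0,t]$. Let $P$ be its law, and let $Q$ be its law under Poisson input with rates $\mu_i$. The relative entropy of $P$ with respect to $Q$ is $H_{\rm in}(t)$.

Define a third law $\bar Q$ by drawing $y_t\sim\gamma$ and running backwards in time, with the rates in the last column below.

| Event | Forward move | Rate under $Q$ | Rate of the reverse move under $\bar Q$ |
|---|---|---|---|
| arrival | $y\to y+\xi_i$ | $\mu_i$ | $\mu_ir_i(y+\xi_i)$ |
| output | $y+\xi_i\to y$ | $\mu_ir_i(y+\xi_i)q_i(y)$ | $\mu_i$ |
| discarded | $y+\xi_i\to y$ | $\mu_ir_i(y+\xi_i)(1-q_i(y))$ | $\mu_i(1-q_i(y))$ |

The backward process does not explode, since its jumps by $+\xi_i$ have bounded rates. Under $\bar Q$ the output is a Poisson stream with rates $\mu_i$, independent of $y_t$.

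Compare the two path densities, writing $\gamma(y_0)/\gamma(y_t)$ as a product over the jumps. By (2.2), the three types of jump contribute the factors $1$, $q_i(y)$ and $1$. In state $y$ the total backward rate exceeds the total forward rate by $\sum\mu_i(1-q_i(y))$. Hence
$$\log\frac{dQ}{d\bar Q}=\sum_{\text{outputs }(i,s)}\log q_i(y_s)+\int_0^t\sum_i\mu_i(1-q_i(y_s))\,ds,$$
where $y_s$ is the state after the jump. Take expectations under $P$ and replace the first sum by its compensator. This shows that the right side of the asserted inequality is the relative entropy of $P$ with respect to $\bar Q$. The left side is the relative entropy between the two laws of the pair (output, $y_t$). Data processing finishes the proof. □

Take $q_i\equiv1$ and Poisson input with rates $\mu_i$. Then the output on $[0,t]$ is again Poisson and is independent of $y_t\sim\gamma$. By induction along the chain, *$\gamma$ is an invariant law for the joint state of a chain fed by the data.*

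LEMMA 3. *Assume $(1+\varepsilon)J_\theta\preceq J$. Let $\theta_0$ be accurate, with errors $u_i$, and put $c_i=e^{2b+u_i}$. For any random vector $y$ let $\bar r_i=E[r_i(y)\wedge c_i]$. Then*
$$\sum\mu_i\Phi(\bar r_i,1)\le\frac{1+Cb}{1+\varepsilon}D(y)+\nu.$$

PROOF. Since $\Phi(\bar r_i,1)\le1+c_i^2$, the bad cells contribute a negligible amount. For a good cell, $e^b\le c_i\le e^{3b}$.

Take the coupling of the transportation inequality. For good cells put
$$\Delta_i=E|(\xi_i,y-y^\circ)|,\qquad\delta_i=1-E[r_i(y^\circ)\wedge c_i].$$
Since $Er_i(y^\circ)=1$, we have $0\le\delta_i\le E\,r_i(y^\circ)1((\xi_i,y^\circ)>b)$. So $\max\delta_i\to0$, and $\sum\mu_i\delta_i$ is negligible by Lemma 1(i).

As a function of $(\xi_i,y)$, the quantity $r_i\wedge c_i$ is $c_i$-Lipschitz and its logarithm is $1$-Lipschitz. The first fact gives $\bar r_i\le1+c_i\Delta_i$. The second, with Jensen's inequality under the weight $(r_i(y^\circ)\wedge c_i)/(1-\delta_i)$, gives
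$$\log\bar r_i\ge\log(1-\delta_i)-c_i\Delta_i/(1-\delta_i).$$
Now $\Phi(r,1)\le(r-1)^2/2$ for $r\ge1$, and $\Phi(r,1)\le(\log r)^2/2$ for $r\le1$. Therefore
$$\Phi(\bar r_i,1)\le\tfrac12(1+Cb)\Delta_i^2+C\delta_i/b.$$
Finally, $\sum\mu_i\Delta_i^2\le2D(y)/(1+\varepsilon)$. □

PROOF OF PROPOSITION 1. Let $b$ be small in terms of $\varepsilon$, and put
$$M=\lceil12\ell/(b\varepsilon)\rceil,\qquad v=M/(1-b).$$
Then $\eta=O(\kappa\ell)=o(1/\ell)$. By sufficiency, the normal observation can be split into independent vectors
$$\theta_0\sim N(\theta,(bJ)^{-1}),\qquad Y_1,\dots,Y_M\sim N(\theta,vJ^{-1}).$$
By Lemma 1(ii) we may condition on an accurate $\theta_0$.

Start a chain at $Y_1,\dots,Y_M$, and feed it a simulated Poisson stream with rates $m_i(\theta_0)/v$. Thin the points generated by each unit, so that its output rate is the minimum of (2.1) and $e^{2b}m_i(\theta_0)/v$. In the notation of Lemmas 2 and 3, this means
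$$q_i(y)=1\wedge\frac{c_i}{r_i(y+\xi_i)}.$$
The kernel $\Lambda_J$ returns the cell counts of the output of unit $M$ on $[0,v]$.

Let $H_j$ and $U_j$ be the quantities $H_{\rm out}$ and $U$ for unit $j$, and let $H_0$ be the entropy of the simulated stream. By Pinsker's inequality it suffices to show that $H_M(v)\to0$.

We always have $k_i\le1$. For a good cell, $k_i(y)=0$ unless $(\xi_i,y)>b/2$. Moreover, with $q=q_i(y-\xi_i)$, we have $r_i(y)q\log q\le\log q$ because $c_i\ge1$, and $q_i(y)\ge e^{-\eta}q$. Thus
$$k_i(y)\le\log q+1-q+\eta\le\eta.$$
By convexity, the state of unit $j$ satisfies $D(y_s)\le U_j(s)$. Lemmas 1(iii) and 2 now give
$$H_j(t)+U_j(t)\le H_{j-1}(t)+\int_0^t\big(C\eta b^{-2}U_j(s)+\nu\big)\,ds.\tag{4.1}$$

The output of unit $j$ has the bounded intensities $\mu_i(r_i(y_s)\wedge c_i)$. Its intensities relative to its own past are the conditional expectations of these, say $\mu_i\bar r_i(s)$. Its entropy is therefore $\int_0^t\sum\mu_iE\,\Phi(\bar r_i(s),1)\,ds$, by the likelihood formula for point processes [Brémaud (1981), Chapters II and VI]. Lemma 3, applied to the conditional law of $y_s$, gives
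$$H_j(t)\le\int_0^t\Big(\frac{1+Cb}{1+\varepsilon}U_j(s)+\nu\Big)\,ds.\tag{4.2}$$

All these functions grow at most linearly in $t$, by Lemma 2 and $k_i\le1$. Write $\tilde H=\int_0^\infty e^{-bt}H(t)\,dt$, and similarly $\tilde U$. Then (4.1) and (4.2) become
$$\tilde H_j+(1-o(1))\tilde U_j\le\tilde H_{j-1}+\nu,\qquad b\tilde H_j\le\frac{1+Cb}{1+\varepsilon}\tilde U_j+\nu.$$
For small $b$ it follows that
$$\tilde H_j\le e^{-b(1+\varepsilon/2)}\tilde H_{j-1}+\nu.$$
By accuracy, $H_0(t)=t\sum\mu_i\Phi(e^{u_i},1)=t\,O(p^2)$. Also $H_M$ is nondecreasing and $v\le(1+\varepsilon/4)M$. Hence
$$H_M(v)\le be^{bv}\tilde H_M\le e^{-b\varepsilon M/4}O(p^2)+Me^{bv}\nu\to0,$$
because $e^{-b\varepsilon M/4}\le p^{-3}$ and $e^{bv}=p^{O(1)}$. □

**5. Proofs: from the table to the normal vector.** Chains are now fed by the data, and no points are discarded. We let the data stream continue indefinitely, and check that each procedure stays within its allotted interval with probability tending to one. If it does not, it returns an arbitrary value. This changes its law by $o(1)$ in total variation.

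The state of a chain of $j$ units lies in $(\mathbf R^d)^j$. Let $\xi_i^k$ be the vector $\xi_i$ placed in block $k$, and put $\xi_i^0=\xi_i^{j+1}=0$.

LEMMA 4. *Let the state have density $f$ with $D(f)<\infty$. Let $\bar f$ be its density after an independent exponential time with mean $t$. Then*
$$D(f)-D(\bar f)\ge t\sum_i\mu_i\sum_{k=0}^j\int\Phi\big(\bar f(y+\xi_i^k),\bar f(y+\xi_i^{k+1})\big)\,\gamma(dy).$$

PROOF. First let $f$ be bounded away from $0$ and $\infty$. By invariance of $\gamma$, the same bounds hold at all times, so the jump rates are integrable. Let $L$ be the generator. The inequality $D(f)\ge\int f\log\bar f\,d\gamma$ and Dynkin's formula give
$$D(f)-D(\bar f)\ge\int(f-\bar f)\log\bar f\,d\gamma=-t\int\bar f\,L\log\bar f\,d\gamma.$$
The transitions are $y+\xi_i^k\to y+\xi_i^{k+1}$. By (2.2), the last expression equals
$$t\sum_i\mu_i\sum_{k=0}^j\int\bar f(y+\xi_i^k)\log\frac{\bar f(y+\xi_i^k)}{\bar f(y+\xi_i^{k+1})}\,\gamma(dy).$$
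The linear terms of $\Phi$ cancel in the sum over $k$, which gives the claim.

For general $f$, normalize $(f\wedge n)+1/n$ to a density $f_n$. Then $D(f_n)\to D(f)$, and $\bar f_n\to\bar f$ in $L^1(\gamma)$. Apply Fatou's lemma along a subsequence converging almost everywhere. □

Lemma 4 controls differences, whereas the logarithmic Sobolev inequality needs derivatives. After smoothing, the discrepancy is bounded by the entropy that the smoothing removes.

LEMMA 5. *Let $z$ have density $\bar f$ with $D(\bar f)<\infty$, and let $F$ be the density of the smoothed state $y=\rho z+\sigma g$. Put $\zeta_i=\xi_i^j/\rho$ and*
$$\beta_i=\log\frac{F(y+\zeta_i)}{F(y)},\qquad a_i=(\zeta_i,\nabla\log F(y)).$$

(i) *We have $\nabla\log F(y)=y-E(g\mid y)/\sigma$, and*
$$\int\Phi\big(\bar f(\cdot+\xi_i^j),\bar f\big)\,d\gamma\ge E\,\Phi(e^{\beta_i},1),\qquad\int\Phi\big(\bar f,\bar f(\cdot+\xi_i^j)\big)\,d\gamma\ge E\,\Phi(1,e^{\beta_i}).$$

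(ii) *If $0<\delta\le1$, $\delta\sigma^4\ge1/p$ and $\eta\ell=o(\delta\sigma^4)$, then*
$$\sum\mu_iE(\beta_i-a_i)^2\le\delta\{D(\bar f)-D(F)\}+\nu.$$

PROOF. Put $w=\sigma z-\rho g$, so that $g=\sigma y-\rho w$. The pair $(y,w)$ has density $\bar f(\rho y+\sigma w)$ with respect to $\gamma\otimes\gamma$. Hence
$$F(y)=\int\bar f(\rho y+\sigma w)\,\gamma(dw),\qquad F(y+\zeta_i)=\int\bar f(\rho y+\sigma w+\xi_i^j)\,\gamma(dw).$$
The two inequalities in (i) follow from Jensen's inequality. Shifting $w$ by $\lambda_i=\xi_i^j/\sigma$ gives
$$e^{\beta_i}=E\big(e^{(\lambda_i,w)-|\lambda_i|^2/2}\mid y\big).$$
In the same way $\nabla\log F(y)=(\rho/\sigma)E(w\mid y)$. This completes the proof of (i) and shows that $a_i=(\lambda_i,E(w\mid y))$.

By the chain rule, the conditional law of $w$ given $y$ has expected entropy $D(\bar f)-D(F)$. Apply the transportation inequality conditionally. It gives $w^\circ\sim\gamma$, independent of $y$, with $E|w-w^\circ|^2\le2\{D(\bar f)-D(F)\}$. Put
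$$W_i=(\lambda_i,w-E(w\mid y)),\qquad Z_i=(\lambda_i,w^\circ).$$
Conditional centering reduces second moments, so
$$\sum\mu_iE(W_i-Z_i)^2\le4\sigma^{-2}\{D(\bar f)-D(F)\}.\tag{5.1}$$

Let $h(x)=e^x-1-x\ge0$. Both $W_i$ and $Z_i$ have conditional mean zero, so
$$\beta_i-a_i=\log\{1+E(h(W_i)\mid y)\}-\log\{1+E(h(Z_i)\mid y)\}.$$
Therefore $E(\beta_i-a_i)^2\le E(h(W_i)-h(Z_i))^2$. With $X_i=|W_i|\vee|Z_i|$ and $\tau^2=\delta\sigma^2/16$,
$$(h(W_i)-h(Z_i))^2\le4\tau^2(W_i-Z_i)^2+e^{2X_i}1(X_i>\tau).$$
By (5.1), the first term gives the stated bound.

For the second term, note that $W_i=-(\lambda_i,g-E(g\mid y))/\rho$. The Schwarz and Jensen inequalities give $Ee^{sW_i}\le e^{4s^2|\lambda_i|^2}$ for all real $s$, whatever the law of $z$. So Lemma 1(i) applies with $s_i^2=8|\xi_i|^2/\sigma^2$. □

*The starting value.* Let $n_i^0$ be the counts of the stream on $[0,b]$. Define
$$J=b^{-1}\sum n_i^0x_ix_i^T,\qquad\hat x=b^{-1}\sum n_i^0x_i,$$
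$$A(c)=b^{-1}\sum n_i^0(x_i,c)_+^2,\qquad A_\vartheta(c)=\sum m_i(\vartheta)(x_i,c)_+^2.$$
Note that $\|c\|_J^2=A(c)+A(-c)$. The next lemma is a chaining bound of the kind known for sample covariance matrices [cf. Rudelson (1999)].

LEMMA 6. *Assume* (A) *and $\theta\in\Theta$. With probability tending to one,*
$$|A(c)-A_\theta(c)|\le\tfrac b4\|c\|^2_{J_\theta}\ \text{ for all }c,\qquad\Big\|\hat x-\sum m_ix_i\Big\|_{J_\theta^{-1}}\le p.\tag{5.2}$$

PROOF. We may take $J_\theta=\mathrm{Id}$, so that $|x_i|^2\le\kappa$. The second claim follows from $E|\hat x-\sum m_ix_i|^2=d/b$.

Let $Z=\sup_{|c|\le1}|A(c)-A_\theta(c)|$, and let $X_1,X_2,\dots$ be the design vectors of the observed points. The difference of two independent copies of $n^0$ is a Poisson table with doubled means whose points carry independent random signs $\epsilon_k$. Hence
$$EZ\le2b^{-1}E\sup_{|c|\le1}\Big|\sum_k\epsilon_k(X_k,c)_+^2\Big|.$$
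Given the points, this process is sub-Gaussian for the metric $2\{b(1+2Z)\}^{1/2}\|c-c'\|_*$, where $\|c\|_*=\max_k|(X_k,c)|$.

Let $w_*^2$ be the conditional mean of $\|g\|_*^2$ for an independent $g\sim\gamma$. Truncation at $8\kappa\ell$ gives $w_*^2\le8\kappa\ell+Cp^{-2}\sum|X_k|^2$. Thus $Ew_*^2\le8\kappa\ell+C/p$.

Consider the logarithmic covering number of the Euclidean unit ball at $\|\cdot\|_*$-radius $r$. It vanishes for $r\ge\sqrt\kappa$. It is at most $Cw_*^2/r^2$ by the dual Sudakov inequality, and at most $p\log(1+2\sqrt\kappa/r)$ by comparison of volumes. We insert these bounds in Dudley's entropy integral [for both inequalities see Ledoux and Talagrand (1991), Chapters 3 and 11]. Splitting the integral at $r=\sqrt{\kappa/p}$ bounds it by $C(\sqrt{\kappa\ell}+w_*\ell)$. Consequently
$$EZ\le Cb^{-1/2}(1+2EZ)^{1/2}\,\ell\,(\kappa\ell+1/p)^{1/2}.$$
Since $EZ$ is finite, $EZ\to0$. □

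On the event (5.2), the matrix inequality in (3.1) holds. Define the data-dependent set
$$G=\Big\{\vartheta:\ |A_\vartheta(c)-A(c)|\le\tfrac1{50}\|c\|_J^2\text{ for all }c,\quad\Big\|\sum m_i(\vartheta)x_i-\hat x\Big\|_{J^{-1}}\le p^2\Big\}.$$
Let $\Pi(Y)$ be a measurable minimizer over $\vartheta\in G$ of
$$L(Y,\vartheta)=\sum m_i(\vartheta)\{(x_i,Y-\vartheta)^2\wedge1\}.$$
If $J$ is singular or $G$ is empty, the procedure returns arbitrary values. Let $\psi$ be Huber's convex function: $\psi(x)=x^2$ for $|x|\le1$, and $\psi(x)=2|x|-1$ otherwise.

LEMMA 7. *On the event* (5.2), *the set $G$ is compact, has $\|\cdot\|_J$-diameter at most $5p^2$, and contains every accurate vector. For accurate $\vartheta$ and every $Y$,*
$$\|\Pi(Y)-\vartheta\|_J^2\le C\sum m_i\psi((x_i,Y-\vartheta))+\nu.$$

PROOF. If $\vartheta$ is accurate, then $|A_\vartheta(c)-A_\theta(c)|\le(e^b-1+\kappa\nu_0)\|c\|^2_{J_\theta}$. Also
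$$\Big\|\sum m_i(e^{u_i}-1)x_i\Big\|^2_{J_\theta^{-1}}\le\sum m_i(e^{u_i}-1)^2\le Cp^2.$$
So $\vartheta\in G$.

Now let $\vartheta,\vartheta'\in G$, and put $c=\vartheta'-\vartheta$ and $c_i=(x_i,c)$. Then
$$\sum m_i(\vartheta)c_i^2|e^{c_i}-1|=(A_{\vartheta'}-A_\vartheta)(c)-(A_{\vartheta'}-A_\vartheta)(-c)\le\tfrac4{50}\|c\|_J^2.$$
On the other hand, $\sum m_i(\vartheta)c_i^2\ge\frac{48}{50}\|c\|_J^2$. Since $|e^x-1|>\frac12$ for $|x|>1$,
$$\sum_{|c_i|\le1}m_i(\vartheta)c_i^2\ge\tfrac45\|c\|_J^2.\tag{5.3}$$
It follows that
$$\tfrac25\|c\|_J^2\le\sum(m_i(\vartheta')-m_i(\vartheta))c_i\le2p^2\|c\|_J.$$
This bounds the diameter of the closed set $G$.

On the cells in (5.3) we have $m_i(\vartheta)\le e\,m_i(\vartheta')$. The left side of (5.3) is therefore at most $2L(Y,\vartheta)+2eL(Y,\vartheta')$. Taking $\vartheta'=\Pi(Y)$ gives $\|\Pi(Y)-\vartheta\|_J^2\le CL(Y,\vartheta)$. Finally, for accurate $\vartheta$, we have $m_i(\vartheta)\le2m_i$ on the good cells, and the bad cells contribute at most $\nu_0$ to $L$. □

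PROOF OF PROPOSITION 2. Condition on a table $n^0$ satisfying (5.2), and use the stream after time $b$. Put $\sigma^2=1/\ell$ and $t=C_0\ell$, where $C_0$ is a large absolute constant. Start a single unit at a point of $G$, at level $v=20t\ell/b$. A round has four steps:

1. Smooth.
2. Run the unit for an exponential time with mean $t$.
3. Smooth again.
4. Apply $\Pi$.

Perform $\lceil6\ell\rceil$ rounds, smooth once more, and call the result $\theta_0$. By the law of large numbers, the procedure ends before time $2b$ with probability tending to one. The level grows by a bounded factor, so $\eta=O(\kappa\ell^2)$ throughout.

Let $\mathscr W$ and $\mathscr W'$ be the squared $L^2$ Mallows distances between the standardized state and $\gamma$ before and after a round. Let $f,\bar f,F$ be the densities after steps 1, 2 and 3. Smoothing preserves $\gamma$, so convexity of relative entropy gives
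$$D(f)\le\mathscr W/(2\sigma^2).\tag{5.4}$$

We have $\psi(a)\le2\psi(\beta)+2(\beta-a)^2$ and $\psi(\beta)\le C\Phi(1,e^\beta)$. Use the term $k=0$ of Lemma 4, and use Lemma 5 with $\delta=1/t$. Its hypothesis $\eta\ell=o(\delta\sigma^4)$ holds by (A). We obtain
$$\sum\mu_iE\psi(a_i)\le CD(f)/t+\nu.\tag{5.5}$$

Next we couple $y\sim F\,d\gamma$ with $y^\circ\sim\gamma$ by Föllmer's construction [see Lehec (2013)]. Under Wiener measure reweighted by $F(B_1)$, the endpoint $y=B_1$ has density $F$, and
$$y^\circ=B_1-\int_0^1E\big(\nabla\log F(B_1)\mid B_r,\ r\le s\big)\,ds$$
is standard normal. The integrand is square integrable by Lemma 5(i). Jensen's inequality gives
$$E\psi((\zeta_i,y-y^\circ))\le E\psi(a_i)\quad\text{for all }i.\tag{5.6}$$

In the original coordinates $y^\circ$ is an $N(\theta,VJ^{-1})$ vector with $V=O(\ell^2)$. By Lemma 1(ii) it is accurate outside an event of negligible probability. That event contributes a negligible amount to $\mathscr W'$, by the Schwarz inequality and the bound on the diameter of $G$. Divide the inequality of Lemma 7 by the current level, and use (5.4)–(5.6). For large $C_0$ this gives
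$$\mathscr W'\le C\sum\mu_iE\psi(a_i)+\nu\le\frac{C}{t\sigma^2}\mathscr W+\nu\le e^{-1}\mathscr W+\nu.$$

Initially $\mathscr W\le p^5$, because $\theta\in G$. After the last round, therefore, $\mathscr W\le p^{-1}+\nu$. By (5.4) and Pinsker's inequality, the law of $\theta_0$ is within $o(1)$ in total variation of $N(\theta,VJ^{-1})$, where $V=O(\ell^2)$ is the final level. Lemma 1(ii) finishes the proof. □

*The efficient stage.* The jumps correct large errors $(x_i,Y-\theta)$ too slowly, so these are treated separately. Let $T(x)=\operatorname{sign}(x)(|x|-2b)_+$. The *correction* of a state is the map
$$Y\mapsto Y-\tfrac14J^{-1}\sum m_i(\theta_0)\,T\big((x_i,Y-\theta_0)\big)\,x_i.$$

LEMMA 8. *Assume* (3.1), *$v\ge1$ and $j=O(\ell)$. Let $y=(y_1,\dots,y_j)$ have finite entropy, and let $y'$ result from correcting every unit. Then*
$$D(y')\le(1+o(1))D(y)-\frac1{100}\sum_{k\le j}S_k+\nu,$$
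*where*
$$S_k=\sum_i\mu_iE\big[(\xi_i,y_k)^2\,1(|(\xi_i,y_k)|>4b)\big].$$
*The $o(1)$ term does not depend on the law of $y$.*

PROOF. In standardized form a block $y_k$ is mapped to $y_k-\Gamma(y_k)$, where
$$\Gamma(y_k)=\tfrac14\sum\mu_ie^{u_i}T_i\xi_i,\qquad T_i=T(s_i-u_i),\qquad s_i=(\xi_i,y_k).$$
By (3.1), $\sum\mu_ie^{u_i}\xi_i\xi_i^T\preceq2\,\mathrm{Id}$. Hence $0\preceq\nabla\Gamma\preceq\frac12\mathrm{Id}$ almost everywhere, and $|\Gamma|^2\le\frac18\sum\mu_ie^{u_i}T_i^2$. In particular, the correction is a bi-Lipschitz bijection.

By the change of variables formula, $D(y')-D(y)$ is the sum over the blocks of the expectations of
$$-(\Gamma,y_k)+\tfrac12|\Gamma|^2-\log\det(\mathrm{Id}-\nabla\Gamma).$$
This expression is at most
$$\sum_i\mu_ie^{u_i}\Big\{-\tfrac14T_is_i+\tfrac1{16}T_i^2+\tfrac\eta2\,1(T_i\ne0)\Big\}.$$

For a good cell, $T_is_i\ge T_i^2$. Also $|T_i|\ge|s_i|/4$ if $|s_i|>4b$, and $T_i=0$ if $|s_i|\le b$. The summand is therefore at most
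$$-\tfrac1{100}\mu_is_i^2\,1(|s_i|>4b)+\eta\mu_i\,1(|s_i|>b).$$
The bad cells contribute at most $\nu(1+|y_k|^2)$, both here and in the sum defining $S_k$. By the transportation inequality, $E|y_k|^2\le2p+4D(y_k)$. Now apply Lemma 1(iii) and the inequality $\sum_kD(y_k)\le D(y)$. □

PROOF OF PROPOSITION 3. Put
$$R=\lceil4\ell/b^2\rceil,\qquad M=\lfloor(1-C_1b)R\rfloor,\qquad v=R/(1-3b),\qquad\sigma^2=b/R,$$
where the absolute constant $C_1$ is chosen below. Start a chain of $M$ units at level $v$, with independent $N(\theta_0,vJ^{-1})$ states. Perform $R$ rounds, each with three steps:

1. Run the chain for an exponential time with mean $1$.
2. Smooth.
3. Correct every unit.

Let $\hat\theta$ be the average of the final states. With probability tending to one, at most the fraction $1-2b$ of the table is used. Throughout, $\eta=O(\kappa\ell)$.

Consider one round. Let $f,\bar f,F,f'$ be the densities before it and after its three steps. Let $D_j$ denote the entropy of the first $j$ units, with $D_0=0$. These units form a chain of their own. We apply Lemmas 4 and 5 to it with $t=1$ and $\delta=b$, which is permitted because $\kappa\ell^4\to0$. The term $k=j$ of Lemma 4 gives
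$$\sum\mu_iE\,\Phi(e^{\beta_i},1)\le D_j(f)-D_j(\bar f).\tag{5.7}$$
Apply the logarithmic Sobolev inequality to unit $j$, conditionally on the earlier units. With (3.1), this gives
$$(1-b)\{D_j(F)-D_{j-1}(F)\}\le\tfrac12\sum\mu_iEa_i^2.\tag{5.8}$$

By Lemma 5(i), $a_i=s_i-X_i$, where $s_i=(\zeta_i,y)$ and $X_i=(\zeta_i,E(g\mid y))/\sigma$. Also
$$\Phi(e^\beta,1)=\int_0^\beta xe^x\,dx\ge\tfrac12e^{-8b}(|\beta|\wedge8b)^2.$$
If $|a_i|\le8b$, then $|a_i|\le(|\beta_i|\wedge8b)+|\beta_i-a_i|$. Otherwise $|s_i|\vee|X_i|\ge|a_i|/2>4b$. In both cases
$$\tfrac12a_i^2\le(1+Cb)\Phi(e^{\beta_i},1)+b^{-1}(\beta_i-a_i)^2+2s_i^21(|s_i|>4b)+2X_i^21(|X_i|>4b).$$
By Jensen's inequality $X_i$ is sub-Gaussian with variance proxy $2|\xi_i|^2/\sigma^2$. The total contribution of the last term is thus negligible, by Lemma 1(i). Combining (5.7), (5.8) and Lemma 5(ii), we obtain
$$D_j(F)+(1-Cb)\{D_j(F)-D_{j-1}(F)\}\le D_j(f)+3S_j+\nu.\tag{5.9}$$
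Here $S_j$ is the quantity of Lemma 8, computed under $F$ at the level reached after smoothing.

For $j>M$ put $D_j=D_M$ and $S_j=0$. Then (5.9) remains true, since running and smoothing do not increase entropy. Define
$$\mathscr D=\sum_{j\ge1}(1-b)^jD_j,\qquad\mathscr S=\sum_{j\ge1}(1-b)^jS_j.$$
We have $\sum(1-b)^j(D_j-D_{j-1})=b\mathscr D$. So (5.9) and Lemma 8 give
$$(1+b-Cb^2)\mathscr D(F)\le\mathscr D(f)+3\mathscr S+\nu,$$
$$\mathscr D(f')\le(1+o(1))\mathscr D(F)-\frac{\mathscr S}{100b}+\nu.$$
For small $b$ the negative multiple of $\mathscr S$ dominates. Hence, for an absolute constant $C_2$,
$$\mathscr D(f')\le e^{-b+C_2b^2}\mathscr D(f)+\nu.$$

Initially $D_M=M\|\theta_0-\theta\|_J^2/(2v)\le p^2$. Take $C_1=C_2+2$, and note that $(1-b)^{-M}\le e^{(b+b^2)M}=p^{O(1)}$. After $R$ rounds,
$$D_M\le(1-b)^{-M}\mathscr D\le e^{-b^2R}p^2/b+\nu\to0.$$
By Pinsker's inequality, the final states are jointly within $o(1)$ in total variation of $M$ independent $N(\theta,v\rho^{-2R}J^{-1})$ vectors. The assertion follows with $\alpha=v\rho^{-2R}/M$. □

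PROOF OF THE THEOREM. Let $b$ be small in terms of $\varepsilon$. Under Poisson sampling, part (a) follows from Propositions 2 and 3 with $\hat\Sigma=\alpha J^{-1}$, because the two portions of the stream are independent. Part (b) follows from Proposition 1, because $J\succeq J_\theta$ implies $\|x_i\|^2_{J^{-1}}\le\kappa$.

Now assume product multinomial sampling. We have $N_k\ge1/\kappa$ and $K\le p$. With probability tending to one, Poisson variables with means $(1-b)N_k$ are therefore all at most $N_k$. Likewise, Poisson variables with means at least $(1+b)N_k$ are all at least $N_k$.

For (a), keep a random subsample of stratum $k$ whose size is Poisson with mean $(1-b)N_k$. Up to $o(1)$ in total variation, this gives a Poisson table with means $(1-b)m_i$. It follows the log-linear model with parameter $\theta$ and $K$ additional stratum intercepts. The measure of sparseness of that model is $\kappa(\theta)/(1-b)$, and the $\theta$-block of its inverse information is $J_\theta^{-1}/(1-b)$. Apply the Poisson case with $\varepsilon/2$ and drop the intercepts.

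For (b), split off $\theta_0\sim N(\theta,(bJ)^{-1})$. This leaves an independent normal vector with precision $(1-b)J$. Put $u_i=(z_i,\theta_0-\theta)$. By Lemma 1(i) we may condition on a $\theta_0$ for which $\sum m_ie^{2|u_i|}1(|u_i|>b)$ is negligible. Consider the Poisson model
$$\tilde m_i(\vartheta)=(1+b)m_i(\theta_0)\exp\{(\tilde z_i,\vartheta-\theta_0)\},\qquad\tilde z_i=x_i-\bar x_k(\theta_0),\quad i\in I_k.$$
Let $\pi_i=m_i/N_k$. In the next two displays, sums run over $I_k$. We have $\tilde z_i=z_i-\Delta_k$, where
$$\Delta_k=Z_k^{-1}\sum\pi_i(e^{u_i}-1)z_i,\qquad Z_k=\sum\pi_ie^{u_i}\ge1.$$
The Schwarz inequality and the choice of $\theta_0$ give
$$(\Delta_k,c)^2\le b\sum\pi_i(z_i,c)^2\ \text{ for all }c,\qquad(\Delta_k,\theta_0-\theta)\le2b^2+\nu.$$

Moreover $\tilde m_i(\theta)=(1+b)\lambda_km_i$, where $\lambda_k=Z_k^{-1}\exp\{(\Delta_k,\theta_0-\theta)\}\le1+b$. Jensen's inequality gives $\lambda_k\ge1$, because the $\tilde z_i$ are centered under $\theta_0$. The information of the Poisson model at $\theta$ is thus at most $(1+b)^3J_\theta$. Since $\Delta_k$ is a convex combination of the $z_i$, we also have $\|\tilde z_i\|^2_{J^{-1}}\le4\kappa$.

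Proposition 1, applied with $(1-b)J$, $5\kappa$ and $\varepsilon/2$, simulates this Poisson table. With probability tending to one, every stratum then contains at least $N_k$ points. Keep $N_k$ of them at random. □

PROOF OF THE COROLLARY. We may assume $\varepsilon<1$. If the first experiment is log-linear, apply part (a) with $\varepsilon/3$. In either case we obtain, up to $o(1)$ in total variation, a conditionally $N(\theta,\hat\Sigma)$ vector with $\hat\Sigma^{-1}\succeq(1+\varepsilon/3)J'_\theta$. If the second experiment is normal, add independent normal noise. If it is log-linear, apply part (b) with $J=\hat\Sigma^{-1}$. □

PROOF OF PROPOSITION 4. We use priors with matching moments, a standard method [see Wu and Yang (2016)]. Let $k=\lceil\ell/20\rceil$. Define two priors for a cell mean by putting mass $2^{1-k}\binom kj$ at $m(1+j/k)$, one for the even and one for the odd $j$ in $\{0,\dots,k\}$. The two expectations of a smooth function differ by $\pm2^{1-k}(m/k)^k$ times an average of its $k$th derivative over $[m,2m]$.

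The $k$th derivative of the Poisson probability vector with respect to its mean has $\ell_1$-norm at most $2^k$. The two Poisson mixtures therefore differ in $\ell_1$-norm by at most $2(m/k)^k=o(1/p)$. Under the two product priors, the laws of the table are at total variation distance $o(1)$.

On the other hand, the two prior means of $\log m_i$ differ by at least $2(k-1)!/(4k)^k$, which exceeds $p^{-1/4}$ for large $p$. The average $p^{-1}\sum\log m_i$ is within $O_P(p^{-1/2})$ of its prior mean. A statistic as in part (a) would estimate this average with error $O_P(p^{-1/2})$. It would distinguish the two priors, which is a contradiction. □

**6. Discussion.** In a hierarchical model with equal cell means, symmetry gives $\kappa(\theta)=p/N$. If all means are at least $cN/|I|$ for a fixed $c>0$, it follows that $\kappa(\theta)\le p/(cN)$. Condition (A) then holds as soon as $p(\log p)^6/N\to0$.

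An example is the model of no three-factor interaction in a $k\times k\times k$ table. It is not decomposable, and $p=3k^2-3k+1$. The theorem applies if $N/(k^2(\log k)^6)\to\infty$, which allows almost all of the $k^3$ cells to be empty. The condition $p^2/N\to0$ would require $N/k^4\to\infty$.

Part (a) shows that $\hat\Sigma^{-1/2}(\hat\theta-\theta)$ is asymptotically standard normal in total variation. Normal-theory confidence regions of any shape therefore have asymptotically correct coverage. Under Poisson sampling, Lemma 1(ii) also gives $\kappa(\hat\theta)\le2\kappa$ with probability tending to one. Hence, under (A), the parametric bootstrap estimates the law of this vector consistently in total variation. These statements concern the randomized estimator $\hat\theta$ and not the mle.

The information condition in the corollary cannot be essentially weakened. For Poisson tables with $\kappa\to0$, and for normal shifts, the Hellinger affinity between the laws at $\theta$ and $\theta+c$ is $\exp\{-\|c\|^2_{J_\theta}/8+o(1)\}$ when $\|c\|_{J_\theta}$ is bounded. A kernel cannot decrease affinity. If $\|c\|^2_{J'_\theta}=1$ and $\|c\|^2_{J_\theta}\le1-\varepsilon$, the deficiency on $\{\theta,\theta+c\}$ therefore stays away from zero.

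Several questions remain open. The best power of $\log p$ in (A) lies between $1$ and $6$. The sixth power is used only for the starting value, and the fourth suffices once one is given. We have no lower bound corresponding to (B). The projection $\Pi$ involves a minimization that is in general nonconvex, and we make no claim about its computational cost or about performance at moderate sample sizes. Finally, $\kappa(\theta)\ge1/N_k$ under product multinomial sampling, so binary regression with one observation per covariate value is not covered.

## REFERENCES

BOLSINOVA, M., MARIS, G., HOFMAN, A. D., VAN DER MAAS, H. L. J. and BRINKHUIS, M. J. S. (2022). Urnings: A new method for tracking dynamically changing parameters in paired comparison systems. *J. Roy. Statist. Soc. Ser. C* **71** 91–118.

BRÉMAUD, P. (1981). *Point Processes and Queues: Martingale Dynamics.* Springer, New York.

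BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

BURKE, P. J. (1956). The output of a queuing system. *Oper. Res.* **4** 699–704.

CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.

CHANG, W. and KUCHIBHOTLA, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

GRAMA, I. and NUSSBAUM, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111** 167–214.

GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

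HABERMAN, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.* **5** 1148–1169.

KELLY, F. P. (1979). *Reversibility and Stochastic Networks.* Wiley, Chichester.

KOLTCHINSKII, V. and ZHILOVA, M. (2021). Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency. *Ann. Statist.* **49** 2577–2610.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LEHEC, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 885–899.

LIN, L., SU, F., MOU, W., DING, P. and WAINWRIGHT, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

LOU, M., BRESLER, G. and PANANJADY, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

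NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

RAY, K. and SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

RUDELSON, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164** 60–72.

SAUERMANN, W. (1989). Bootstrapping the maximum likelihood estimator in high-dimensional log-linear models. *Ann. Statist.* **17** 1198–1216.

TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

WU, Y. and YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

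YOUNES, L. (1988). Estimation and annealing for Gibbsian fields. *Ann. Inst. H. Poincaré Probab. Statist.* **24** 269–294.
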